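# The Sample Cost of Unknown Slopes in Robust Dynamic Pricing with Linear Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling based pricing method of Lobel and Perakis returns a policy and a revenue floor. The floor is at least the robust optimal value and is missed with probability at most $\epsilon$. The number of seasons of data needed is linear in the number of policy parameters, provided that the demand slopes are known. We determine, up to logarithmic factors, the worst-case number of seasons when the slopes are unknown. Demand is linear in own price with additive noise, there are $d$ product–period pairs, and the admissible price band is $\kappa\ge1$ times as wide as the band of past prices. For large $d$ and small $\epsilon$, every procedure needs $\Omega(\kappa^2d^2/\epsilon)$ seasons, even if it knows the noise distribution, experiments adaptively and competes only with static prices. The hard instances have a price band of relative half-width $1/d$. Conversely, $\tilde O(\kappa^2d^2/\epsilon)$ seasons with independent truncated Gaussian prices suffice to match the MaxMin value of the best affine closed-loop policy, on any network and for any noise distribution. The procedure that achieves this is not claimed to be computationally efficient. We also show that least squares residuals can fail at every sample size, and that the regret and ratio objectives admit no bound in terms of $d$, $\kappa$ and $\epsilon$ alone.

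*Key words:* dynamic pricing; scenario approach; regression residuals; sample complexity; robust optimization

## 1. Introduction

A firm that sells a fixed inventory over a season often wants a pricing rule together with a revenue figure that it can rely on. Lobel and Perakis, in *Dynamic Pricing Through Sampling Based Optimization*, obtain both from one convex program with one set of constraints per demand scenario. If the scenarios are independent draws of the demand noise and the program has $n_x$ variables, then about $n_x/\epsilon$ scenarios make the solution $\epsilon$-robust. The noise may be correlated in any way across products and periods. For one product and $T$ periods their policies have $n_x=2T$, so the data requirement is linear in the horizon.

Sales records, however, contain prices and demands. The noise can be recovered from them only if the demand curve is known. In their data-driven method and their airline study, Lobel and Perakis estimate the curve by regression and use the residuals as scenarios, a step that their theorems do not cover. The estimation error matters in two ways. It changes the revenue predicted at new prices, and a closed-loop policy reacts to it as if it were noise.

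We ask how far the guarantee can be extended to this setting. For linear demand and the MaxMin objective, the rate $1/\epsilon$ survives up to logarithms and still needs no assumption on the noise, if past prices are suitably randomized and least squares is replaced. The linear dependence on the horizon cannot be kept by any method.

### 1.1. Literature Review

Sample size bounds for convex scenario programs are due to Calafiore and Campi (2006) and Campi and Garatti (2008). Lobel and Perakis bring them to pricing and extend them to artificial sampling distributions; see also Cohen et al. (2018). These results require independent draws of the uncertain parameter itself.

Optimization with regression residuals is analyzed by Kannan et al. (2022). The closest work on our problem is Zhu et al. (2024), where decisions such as prices enter the regression. Both papers bound expected costs, using regularity of the cost and tail bounds on the regression error. They do not give a distribution-free bound on a violation probability, which an arbitrarily small estimation error can move from zero to one. Work on pricing with demand learning, such as Keskin and Zeevi (2014), also concerns expected revenue.

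Our proofs use several ideas from statistics. The lower bound applies the method of Assouad (1983), much as in the linear bandit bound of Dani et al. (2008). Estimating a parameter by testing empirical frequencies for symmetry is the approach of Compton and Valiant (2025) to univariate location, and Compton and Schramm (2026) study adaptive linear regression. Their adaptive guarantees concern parameter error under shape constraints on the noise. Selecting a finite family of distinguishing sets goes back to Yatracos (1985). Enclosing a parameter in the range of independent median-unbiased estimates is the method of Kuchibhotla et al. (2024). Lemma D.3 is the Gaussian composition argument of Mironov (2017), and Kumar et al. (2022) use Gaussian smoothing against adaptive perturbations in a similar way.

### 1.2. Contributions

All results concern own-price linear demand with additive noise that is independent and identically distributed across seasons.

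Our main result is a lower bound of order $\kappa^2d^2/\epsilon$ for the MaxMin objective (Theorem 1). For one product and $\kappa=1$, it separates the $O(T/\epsilon)$ seasons that suffice with known slopes from the $\Omega(T^2/\epsilon)$ needed without them. The construction uses a narrow price band, and noise that hides each slope but almost cancels in total revenue.

We then show that this bound is tight up to logarithms (Theorem 2). With Gaussian price experiments, a new estimator yields a floor that is at least the robust value of the best affine policy. No tolerance in revenue is needed, and the noise need not have a density or any moments. The worst-case sample size is therefore the same, up to logarithms, for static and for fully adjustable affine benchmarks.

Two short examples mark the limits of this positive result. It is false for least squares (Proposition 1), and it has no counterpart for the regret and ratio objectives (Proposition 2).

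Section 2 presents the model and the two theorems, Section 3 treats the regret based objectives, and Section 4 concludes. Appendix A lists the notation and Appendices B–E contain the proofs.

## 2. The Model

We begin with an example. One product is sold over two periods, with ample inventory and no salvage value, at prices in $[1,2]$. Demand is $D_t=6-p_t+\delta_t$, where $\delta_1=-\delta_2$ is uniform on $[-1,1]$. The noise thus only moves customers between the periods. The firm fits a line to each period's data by least squares and takes the residuals as scenarios. It then maximizes the smallest scenario revenue over a class of policies that includes the static prices.

**Proposition 1.** *Let the past prices be drawn independently from an atomless distribution on $[1,2]$ that is symmetric about $3/2$. For every $N\ge2$, with probability at least $1/4$, the floor computed from $N$ seasons exceeds the true revenue for all admissible prices and all realizations of the noise.*

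The proof is in Appendix B. The violation probability in this example is one, although the floor may be missed by very little. To see what other methods can do, we turn to the general problem.

There are $n$ products, $T$ periods and $m$ resources. Index the product–period pairs by $i=1,\dots,d$ in order of time, where $d=nT$. Write prices as $p_i=\bar p_i+\tau_ix_i$, with known reference prices $\bar p_i$ and units $\tau_i>0$. Past prices satisfy $|x_i|\le1$. The admissible *band* is $[-\kappa,\kappa]^d$, where $\kappa\ge1$ and $\bar p_i\ge\kappa\tau_i$. We write $\circ$ for the coordinatewise product.

**Assumption 1.** *Demand is $D=\xi-\theta^*\circ x$. The slope vector $\theta^*\ge0$ is unknown. In each season, $\xi$ is drawn from an unknown distribution $Q$ on $\mathbb R^d$, independently of the past and of the firm's randomization.*

This is the model $D_i=a_i-b_ip_i+\delta_i$, with $\theta_i^*=\tau_ib_i$ and $\xi_i=a_i-b_i\bar p_i+\delta_i$. As in Lobel and Perakis, demand is fully observed and revenue is

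$$\Pi(x,D)=\sum_{i=1}^d p_iD_i-\sum_{l=1}^m\big(o_l\max(w_l,0)+g_l\min(w_l,0)\big).$$

Here $w_l$ is the use of resource $l$ minus its capacity, a known affine function of $D$. The overbooking fee $o_l$ exceeds the salvage value $g_l\ge0$. We write $m=0$ for ample inventory with no salvage value.

A *policy* is a Borel map $x=\psi(D)$ in which each price depends only on demands of earlier periods. It is *static* if $\psi$ is constant and *affine* if $\psi$ is affine. Given slopes $\theta$, the equations $x=\psi(D)$ and $D=\xi-\theta\circ x$ determine $(x,D)$ recursively from $\xi$. This system is triangular, so a policy is affine in past demands exactly when it is affine in past noise. The affine class therefore contains the adjustable policies (3) of Lobel and Perakis.

### 2.1. Sampling based optimization with unknown slopes

**Definition 1.** The violation set of a policy $\psi$ and a floor $z$ under slopes $\theta$ is

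$$A(\psi,z,\theta)=\{\xi:\ x\notin[-\kappa,\kappa]^d\ \text{ or }\ \Pi(x,D)<z\}.$$

The violation probability is $V(\psi,z)=Q(A(\psi,z,\theta^*))$. For a class $\Psi$ of policies, let

$$z_\alpha(\Psi)=\sup\{z:\ V(\psi,z)\le\alpha\text{ for some }\psi\in\Psi\}.$$

For a class of affine policies, $z_0(\Psi)$ is the robust MaxMin value with the support of $Q$ as the uncertainty set.

A *procedure* runs for $N$ seasons and posts prices with $|x_i|\le1$. Each price may be random and may depend on everything observed so far, including earlier periods of the same season. The procedure then returns a policy $\hat\psi$, of any form, and a floor $\hat z$.

**Definition 2.** A procedure is *$(\epsilon,\beta)$-valid against $\Psi$* if, for all $\theta^*$ and $Q$, with probability at least $1-\beta$,

$$V(\hat\psi,\hat z)\le\epsilon\qquad\text{and}\qquad\hat z\ge z_0(\Psi).$$

The second condition excludes trivially low floors. With known slopes it holds automatically, because the sampled program relaxes the robust one. The first condition then holds for $N=O((n_x+\ln(1/\beta))/\epsilon)$ (Campi and Garatti 2008). Static prices have $n_x=d+1$. The following theorem shows that no bound of this order holds for unknown slopes.

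**Theorem 1.** *Let $d=nT\ge48$, $\kappa\ge1$ and $0<\epsilon\le1/24$. Take $m=0$, $\bar p_i=d$ and $\tau_i=1/\kappa$, so that the admissible prices are $[d-1,d+1]$. There are a distribution $Q$ with bounded support and $2^d$ positive slope vectors, all giving positive demand on the band, with the following property. Suppose that a procedure, which may know $Q$, achieves*

$$V(\hat\psi,\hat z)\le\epsilon\qquad\text{and}\qquad\hat z\ge z_0(\mathrm{static})-d/16$$

*with probability at least $7/8$ under each of these slope vectors. Then*

$$N\ge10^{-8}\,\frac{\kappa^2d^2}{\epsilon}.$$

The proof is in Appendix C, and we have not optimized the constant. The allowance $d/16$ shows that the bound does not come from insisting on exact optimality. In the seasons that determine the worst case, any two admissible price vectors give revenues that differ by less than $3d$.

The next theorem shows that the lower bound cannot be raised by more than logarithmic factors.

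**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\epsilon,\beta\in(0,1)$ and $\Lambda=\ln\big(8\kappa d(m+1)/(\epsilon\beta)\big)$. Under Assumption 1 there is a procedure that uses*

$$N\le C\,\frac{\kappa^2d^2\Lambda^4}{\epsilon}$$

*seasons, in which all the $x_i$ are independent centered Gaussians conditioned on $[-1,1]$. It returns an affine policy and a floor such that, for all $\theta^*$ and $Q$, with probability at least $1-\beta$,*

$$V(\hat\psi,\hat z)\le\epsilon\qquad\text{and}\qquad\hat z\ge z_{\epsilon/16}(\mathrm{affine})\ge z_0(\mathrm{affine}).$$

The proof is in Appendix D. It does not bound the slope error, which can be arbitrarily large when $Q$ is arbitrary. It shows that the error is too small to change the probability of any violation set by much.

The idea is as follows. Because the experiments are symmetric, the law of the residuals, as a function of the trial slope, is symmetric about $\theta^*$. We choose $\hat\theta$ to be an approximate center of symmetry of the empirical version of this function. A function with two centers of symmetry is periodic. Hence the error $\hat\theta-\theta^*$ can be multiplied by a large number $K$ with little effect on the law of the residuals. For $K$ of order $\kappa\sqrt d$, up to logarithms, the magnified Gaussian error masks the error made by any admissible closed-loop policy. Applied directly, this argument gives a bound cubic in $d$. We save a factor $d$ by first selecting a small family of test sets from separate data.

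**Corollary 1.** *Let $d\ge48$, $\epsilon\le1/24$ and $\beta\le1/8$, and let $\Psi$ be any class of affine policies that contains the static ones. In the worst case over the known prices, capacities and fees, the least $N$ that admits an $(\epsilon,\beta)$-valid procedure against $\Psi$ lies between $10^{-8}\kappa^2d^2/\epsilon$ and $C\kappa^2d^2\Lambda^4/\epsilon$.*

This follows from the two theorems and $z_0(\mathrm{static})\le z_0(\Psi)\le z_0(\mathrm{affine})$.

## 3. The Regret Based Objectives

Lobel and Perakis also study the MinMax Regret and MaxMin Ratio objectives. These replace $\Pi$ in Definition 1 by $\Pi-\Pi^*$ and $\Pi/\Pi^*$, where we take $\Pi^*$ to be the best revenue in hindsight over the band. With known slopes, one sample size bound serves all three objectives. With unknown slopes this is no longer so.

**Proposition 2.** *Let $d=\kappa=\tau_1=1$, $m=0$ and $\bar p_1=P\ge9$. For either regret based objective and any $\epsilon<1$, a procedure that is $(\epsilon,1/8)$-valid against static prices needs $N\ge P^2/300$.*

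The proof is in Appendix E. The bound of Theorem 2 for the same problem does not depend on $P$. The reason for the difference is that revenue is observed, whereas hindsight revenue must be computed from the unknown slope.

## 4. Conclusions

For linear demand with unknown slopes, a distribution-free MaxMin revenue floor takes $\kappa^2d^2/\epsilon$ seasons in the worst case, up to logarithms. Restricting the benchmark to policies with fewer parameters does not reduce this requirement, as long as static prices remain available. Halving the range of past prices multiplies it by about four.

Three questions remain open. First, the hard instances have a band of relative half-width $1/d$, and wider bands might allow smaller samples. Second, our procedure searches over a large family of sets and discards scenarios optimally, and we do not know a polynomial-time version. Third, Theorem 2 needs randomized prices and does not cover arbitrary historical records.

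## References

Assouad, P. 1983. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* **296** 1021–1024.

Boucheron, S., O. Bousquet, G. Lugosi. 2005. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* **9** 323–375.

Calafiore, G. C., M. C. Campi. 2006. The scenario approach to robust control design. *IEEE Transactions on Automatic Control* **51**(5) 742–753.

Campi, M. C., S. Garatti. 2008. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization* **19**(3) 1211–1230.

Cohen, M. C., R. Lobel, G. Perakis. 2018. Dynamic pricing through data sampling. *Production and Operations Management* **27**(6) 1074–1088.

Compton, S., T. Schramm. 2026. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S., G. Valiant. 2025. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

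Dani, V., T. P. Hayes, S. M. Kakade. 2008. Stochastic linear optimization under bandit feedback. *Proceedings of COLT*.

Kannan, R., G. Bayraksan, J. R. Luedtke. 2022. Data-driven sample average approximation with covariate information. arXiv:2207.13554.

Keskin, N. B., A. Zeevi. 2014. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* **62**(5) 1142–1167.

Kuchibhotla, A. K., S. Balakrishnan, L. Wasserman. 2024. The HulC: Confidence regions from convex hulls. *Journal of the Royal Statistical Society B* **86**(3) 586–622.

Kumar, A., A. Levine, S. Feizi. 2022. Policy smoothing for provably robust reinforcement learning. *Proceedings of ICLR*.

Lobel, R., G. Perakis. Dynamic pricing through sampling based optimization. Working paper, MIT.

Mironov, I. 2017. Rényi differential privacy. *IEEE Computer Security Foundations Symposium* 263–275.

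Pollack, R., M.-F. Roy. 1993. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris Sér. I* **316** 573–577.

Warren, H. E. 1968. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* **133** 167–178.

Yatracos, Y. G. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* **13**(2) 768–774.

Zhu, Q., X. Yu, G. Bayraksan. 2024. Residuals-based contextual distributionally robust optimization with decision-dependent uncertainty: Theoretical guarantees and decomposition algorithm. arXiv:2406.20004.

## Appendix A: Notation.

| Symbol | Meaning |
|---|---|
| $d$, $m$, $N$ | Numbers of product–period pairs, resources and seasons |
| $x$, $\kappa$ | Normalized prices and half-width of the band |
| $\xi$, $Q$ | Demand at the reference prices and its law |
| $\theta^*$ | True normalized slopes |
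| $A(\psi,z,\theta)$, $V(\psi,z)$ | Violation set and violation probability |
| $z_\alpha(\Psi)$ | Best floor in $\Psi$ at violation level $\alpha$ |
| $H$, $\mathrm{TV}$ | Hellinger and total variation distances |

We use the normalization $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ and the following standard facts. We have $\mathrm{TV}\le H$, and $H$ does not increase when the same random map is applied to both laws. The square $H^2$ is jointly convex and is subadditive over products.

Also, if two sequential experiments have $H^2\le h$ at each of $N$ steps, given any common past, then the full histories have $H^2\le Nh$. Indeed, for $h\le 2$ the affinity $1-H^2/2$ is at least $(1-h/2)^N$ by induction.

## Appendix B: Proof of Proposition 1.

The function $p(6-p+\delta_t)$ is increasing on $[1,2]$. Revenue is therefore always at most $2(4+\delta_1)+2(4+\delta_2)=16$.

Let $\tilde p_t^{(k)}$ be the period-$t$ price in season $k$ minus its sample mean. The fitted slope satisfies

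$$\hat b_t-1=-\sum_k\tilde p_t^{(k)}\delta_t^{(k)}\Big/\sum_k\big(\tilde p_t^{(k)}\big)^2 .$$

Given the prices this has a density, so it is almost surely nonzero. Given the noise, the two errors are independent, and each is symmetric because the price distribution is. Hence $\hat b_1<1$ and $\hat b_2<1$ hold together with probability $1/4$.

On that event, the fitted demand in scenario $k$ at price $2$ is almost surely

$$D_t^{(k)}-\hat b_t\big(2-p_t^{(k)}\big)=4+\delta_t^{(k)}+(1-\hat b_t)\big(2-p_t^{(k)}\big)>4+\delta_t^{(k)}.$$

The static prices $(2,2)$ thus earn more than $16$ in every scenario, so the computed floor exceeds $16$. $\square$

## Appendix C: Proof of Theorem 1.

Throughout, $Z_0,Z_1,\dots$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$.

**Lemma C.1.** *Let $Z$ be a finite vector of these variables and let $e$ be a fixed vector. Let $h$ be a Borel function with $|h|\le\bar h$ that is constant on each line parallel to $e$. Then the laws of $Z$ and $Z+h(Z)e$ satisfy $H^2\le\pi^2\bar h^2\|e\|_2^2/4$.*

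*Proof.* Let $f$ be the square root of the density of $Z$, which is a Lipschitz function. The map translates each line parallel to $e$, so the second law has root density $f(u-h(u)e)$. On each such line, Cauchy–Schwarz gives $\int(f(u)-f(u-he))^2\le\bar h^2\int(\partial_ef)^2$. Integrate over the lines, and use $\int(\partial_if)^2=\pi^2/4$ and $\int\partial_if\,\partial_jf=0$ for $i\ne j$. $\square$

**The instances.** Put $y_i=p_i-d=x_i/\kappa$, so that the band is $|y_i|\le1$. For $s\in\{-1,1\}^d$ let

$$b_i=(2-s_i)/d,\qquad\theta_i^*=b_i/\kappa .$$

Let $\lambda=24\epsilon$. A season is *low* with probability $\lambda$ and *high* otherwise, independently of the $Z_i$. With $\bar Z=d^{-1}\sum_{i=1}^dZ_i$, set $\xi_i=2+\zeta_i$, where

$$\zeta_i=\frac{Z_i-\bar Z+Z_0/d}{48}\ \text{ in a low season},\qquad \zeta_i=\frac{1+Z_i}{48\sqrt\lambda}\ \text{ in a high season}.$$

The law $Q$ does not depend on $s$, and demand is positive on the band. Revenue is

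$$\Pi=2d^2+s\cdot y+\sum_i(d+y_i)\zeta_i-\sum_ib_iy_i^2 .\tag{C.1}$$

On the band, the last sum lies in $[0,3]\subseteq[0,d/16]$. In a high season the first sum is nonnegative. In a low season we have $\sum_i\zeta_i=Z_0/48$. We also have $\sum_i|\zeta_i|\le(d+1)/48$, because $\sum_i(Z_i-\bar Z)^2\le d$. The first sum then has absolute value at most $d/16$. The static choice $y=s$ therefore shows that

$$z_0(\mathrm{static})\ge2d^2+7d/8 .$$

**A successful policy finds most signs.** Run the returned policy in a fresh season conditioned to be low. Let $W$ be the number of indices with $s_iy_i\le0$.

If the procedure succeeds, a violation in this season has probability at most $\epsilon/\lambda=1/24$. If it succeeds and there is no violation, then $y$ is in the band and $\Pi\ge2d^2+13d/16$. By (C.1) this gives $s\cdot y\ge3d/4$, so $W\le d/4$. Thus, for every $s$,

$$\mathbb E_sW\le\frac d4+\frac{3d}4\Big(\frac18+\frac1{24}\Big)=\frac{3d}8 .\tag{C.2}$$

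**One season says little about one sign.** Let $s$ and $s'$ differ only in coordinate $i$, and call their slope vectors $\theta$ and $\theta'$. Fix the procedure's randomization and the earlier seasons. The demand path under $\theta'$ with noise $\xi$ equals the demand path under $\theta$ with noise

$$\xi-(\theta_i'-\theta_i)x_ie_i ,$$

where $e_i$ is a unit vector. Here $|(\theta_i'-\theta_i)x_i|\le2/(\kappa d)$, and $x_i$ depends only on earlier coordinates of $\xi$. Put $\bar h=96/(\kappa d)$.

In a low season, adding $h$ to both $Z_i$ and $Z_0$ adds $h/48$ to $\xi_i$ and leaves all other coordinates of $\xi$ unchanged. In particular it leaves $x_i$ unchanged. Lemma C.1 with $e=e_i+e_0$ gives $H^2\le\pi^2\bar h^2/2$.

In a high season, it suffices to move $Z_i$ by at most $\sqrt\lambda\,\bar h$, which gives $H^2\le\pi^2\lambda\bar h^2/4$. By convexity, one season has

$$H^2\le\tfrac34\pi^2\lambda\bar h^2\le2\cdot10^6\,\epsilon/(\kappa d)^2 .$$

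The two laws of the full history are therefore at total variation distance at most $t=\big(2\cdot10^6N\epsilon/(\kappa d)^2\big)^{1/2}$.

**Conclusion.** The price $y_i$ in the fresh season is a function of the history, the fresh noise and the slopes of earlier periods. It is the same function under $s$ and $s'$. Hence

$$\mathbb P_s(s_iy_i\le0)+\mathbb P_{s'}(s_i'y_i\le0)\ge1-t .$$

Summing over $i$ and averaging over $s$ shows that $\mathbb E_sW\ge d(1-t)/2$ for some $s$. By (C.2) we get $t\ge1/4$, and so $N\ge\kappa^2d^2/(3.2\cdot10^7\epsilon)$. $\square$

## Appendix D: Proof of Theorem 2.

The procedure uses $N=(B+1)N_0$ seasons, divided into $B+1$ batches of size $N_0$. With a large absolute constant $C_1$, set

$$N_0=\lceil C_1\kappa^2d^2\Lambda^3/\epsilon\rceil,\qquad B=\lceil\log_2(8d/\beta)\rceil,\qquad\sigma^{-2}=2\ln(8Nd/\beta).$$

Let $K$ be the least even integer with $K\ge(\kappa/\sigma)\sqrt{8d\ln(16/\epsilon)}$, and put

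$$\eta_1=\frac{\sqrt\epsilon}{50(32B+39)},\qquad\eta_2=\frac{\sqrt\epsilon}{100K},\qquad J=\lceil2K\sqrt d/\eta_1\rceil .$$

In each season, draw the price vector $X\sim\mathcal N(0,\sigma^2I)$ and redraw any coordinate outside $[-1,1]$ until it falls inside. The probability of ever redrawing is at most $2Nd\,e^{-1/(2\sigma^2)}=\beta/4$. It therefore suffices to bound the failure probability by $3\beta/4$ when $X$ is exactly Gaussian, which we now assume. All selections below can be made universally measurable by the Jankov–von Neumann theorem.

### D.1. Test sets and a distance

Let $\mathcal A$ consist of all sets

$$\{\xi:\ L_1(\xi)\notin[-\kappa,\kappa]^d\ \text{ or }\ \Pi(L_1(\xi),L_2(\xi))<z\},$$

where $L_1,L_2:\mathbb R^d\to\mathbb R^d$ are affine and $z\in\mathbb R$. This class is closed under translations. It contains $A(\psi,z,\theta)$ for every affine $\psi$ and every $\theta\in\mathbb R^d$. Define the pseudometrics

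$$\rho_A(\mu,\nu)=\big|\sqrt{\mu(A)}-\sqrt{\nu(A)}\big|,\qquad\rho=\sup_{A\in\mathcal A}\rho_A .$$

Then $\rho\le H$. For every probability measure $\gamma$ we also have

$$\rho(\mu*\gamma,\nu*\gamma)\le\rho(\mu,\nu).\tag{D.1}$$

Indeed, $\sqrt{(\mu*\gamma)(A)}$ is the $L^2(\gamma)$ norm of $u\mapsto\sqrt{\mu(A-u)}$, so (D.1) follows from the triangle inequality in $L^2(\gamma)$.

For $v\in\mathbb R^d$, let $\mu_v$ be the convolution of $\mu$ with the law of $v\circ X$. It depends only on the numbers $|v_i|$. Moreover $(\mu_u)_v=\mu_{u\oplus v}$, where $(u\oplus v)_i=(u_i^2+v_i^2)^{1/2}$.

For a batch, let $F^\theta$ be the empirical law of the residuals $D+\theta\circ X$. Their true law is $Q_{\theta-\theta^*}$. Call the batch *$\eta$-accurate for $\mathcal C\subseteq\mathcal A$* if

$$\rho_A(F^\theta,Q_{\theta-\theta^*})\le\eta\qquad\text{for all }\theta\in\mathbb R^d,\ A\in\mathcal C .$$

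**Lemma D.1.** *There is an absolute constant $C_0$ such that a batch is $\eta$-accurate for $\mathcal C$ with probability at least $1-\beta'$ in each of the following cases:*

*(a) $\mathcal C=\mathcal A$ and $N_0\eta^2\ge C_0\big[d^2\ln(2N_0(d+m))+\ln(1/\beta')\big]$;*

*(b) $\mathcal C$ is fixed and finite, and $N_0\eta^2\ge C_0\big[\ln|\mathcal C|+d\ln(2N_0(d+m))+\ln(1/\beta')\big]$.*

*Proof.* We use two known results. The first is the relative Vapnik–Chervonenkis inequality (Boucheron et al. 2005, Theorem 5.1). Suppose that a class of events has at most $S$ traces on any $2N_0$ points. Let $P$ be the true probability of an event and $\hat P$ its frequency in $N_0$ independent draws. With probability at least $1-\beta'$, for all events in the class, both $(P-\hat P)/\sqrt P$ and $(\hat P-P)/\sqrt{\hat P}$ are at most

$$2\sqrt{(\ln S+\ln(8/\beta'))/N_0}.$$

The same bound then holds for $|\sqrt P-\sqrt{\hat P}|$.

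The second is that $k$ polynomials of degree at most four in $q$ real variables realize at most $(ck)^q$ sign vectors, where $c$ is absolute (Warren 1968, Pollack and Roy 1993).

Apply these to the events $\{(X,D):D+\theta\circ X\in A\}$. Their parameters are $\theta,L_1,L_2,z$, so $q=O(d^2)$. At $2N_0$ given points, the band conditions and the signs of the $w_l$ are determined by $2N_0(2d+m)$ polynomials of degree at most two in the parameters. Once these signs are fixed, the revenue conditions are determined by $2N_0$ polynomials of degree at most four. Thus $\ln S=O(q\ln(2N_0(d+m)))$, which proves (a). For a fixed $A$ only $\theta$ varies, so $q=d$. Summing the numbers of traces over $A\in\mathcal C$ proves (b). $\square$

### D.2. Estimation by symmetry

Call $\theta$ an *$\eta$-center* of a batch for $\mathcal C$ if

$$\rho_A(F^{\theta+v},F^{\theta-v})\le2\eta\qquad\text{for all }v\in\mathbb R^d,\ A\in\mathcal C .$$

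This condition involves only the data.

**Lemma D.2.** *Suppose that a batch is $\eta$-accurate for $\mathcal C$. Then $\theta^*$ is an $\eta$-center. For any $\eta$-center $\theta$, the error $\Delta=\theta-\theta^*$ satisfies:*

*(a) $\rho_A(Q_{K\Delta},Q)\le2K\eta$ for all $A\in\mathcal C$;*

*(b) $\rho(Q_\Delta,Q)\le8\eta$, if $\mathcal C=\mathcal A$.*

*Proof.* The first claim follows from $Q_v=Q_{-v}$. For a center $\theta$, take $v=t\Delta$ and use accuracy twice. This gives

$$\rho_A(Q_{(t+1)\Delta},Q_{(t-1)\Delta})\le4\eta\qquad(t\in\mathbb R,\ A\in\mathcal C).$$

Summing over $t=1,3,\dots,K-1$ proves (a).

For (b), the choice $t=1$ gives $\rho(Q_{2\Delta},Q)\le4\eta$, and the choice $t=3/4$ gives $\rho(Q_{7\Delta/4},Q_{\Delta/4})\le4\eta$. Convolve the last two laws with the law of $(\sqrt{15}/4)\Delta\circ X$. By (D.1) we get $\rho(Q_{2\Delta},Q_\Delta)\le4\eta$, and the triangle inequality finishes the proof. $\square$

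### D.3. From random prices to closed-loop prices

**Lemma D.3.** *Let $\theta,\theta'\in\mathbb R^d$, $\Delta=\theta'-\theta$ and $\alpha\ge\epsilon/16$. For every policy $\psi$ and floor $z$,*

$$Q_{K\Delta}(A(\psi,z,\theta))\le\alpha\quad\Longrightarrow\quad Q_{K\Delta}(A(\psi,z,\theta'))\le2\alpha .$$

*Proof.* Let $\bar\psi$ be $\psi$ with each price clipped to the band, and let

$$E=\{D:\ \psi(D)\notin[-\kappa,\kappa]^d\ \text{ or }\ \Pi(\psi(D),D)<z\}.$$

The two policies agree until $\psi$ first leaves the band. So, under either slope vector, a violation occurs exactly when the demand path generated by $\bar\psi$ lies in $E$. The set $E$ does not depend on the slopes.

Run $\bar\psi$ with noise $\xi+K\Delta\circ X$, where $\xi\sim Q$. Let $\mathbb P$ and $\mathbb P'$ be the laws of $(\xi,D)$ under $\theta$ and $\theta'$. Given $\xi$ and $D_1,\dots,D_{i-1}$, the demand $D_i$ is Gaussian with standard deviation $K\sigma|\Delta_i|$ under both laws. The two means differ by at most $\kappa|\Delta_i|$. If $\Delta_i=0$, the conditional laws coincide.

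The likelihood ratio of two equal-variance Gaussians whose means are $u$ standard deviations apart has $q$-th moment $e^{q(q-1)u^2/2}$. Successive conditioning therefore gives, for $q>1$,

$$\mathbb E\,(d\mathbb P'/d\mathbb P)^q\le\exp\Big(\frac{q(q-1)d\kappa^2}{2K^2\sigma^2}\Big).$$

Take $q=4\ln(16/\epsilon)$. By Hölder's inequality and the choice of $K$,

$$\mathbb P'(E)\le\alpha^{1-1/q}\exp\Big(\frac{(q-1)d\kappa^2}{2K^2\sigma^2}\Big)\le\alpha\,e^{1/4}e^{1/4}<2\alpha.\qquad\square$$

### D.4. The procedure

We first need a way to choose a center whose error is symmetric. Write $(\mathbf X,\mathbf D)$ for the data of a batch. Let $\theta_i^\circ=-D_i^{(1)}/X_i^{(1)}$, computed from its first season. Apply a fixed rule to the data $(\mathbf X,\mathbf D+\theta^\circ\circ\mathbf X)$ to select an $\eta_1$-center for $\mathcal A$, taking zero if there is none. Add $\theta^\circ$ and call the result $G(\mathbf X,\mathbf D)$. This is a center of the original batch whenever one exists, and

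$$G(\mathbf X,\mathbf D-v\circ\mathbf X)=G(\mathbf X,\mathbf D)+v\qquad\text{for all }v .$$

Now draw an independent fair sign $S$ and use the estimate $S\,G(S\mathbf X,\mathbf D)$. It too is a center whenever one exists. Its error equals $S\,G(S\mathbf X,\boldsymbol\xi)$. This error is symmetric, because $S$ is independent of $(S\mathbf X,\boldsymbol\xi)$.

The procedure has four steps.

1. Compute this estimate on each of the first $B$ batches, obtaining $\theta^1,\dots,\theta^B$. Let $\mathcal B$ be the smallest coordinate box that contains them, with side lengths $\omega_i$. Let $\hat Q$ be the residual law $F^{\theta^1}$ of the first batch.

2. For each grid point $v$ with $v_i\in\{0,\omega_i/J,\dots,\omega_i\}$, choose $A_v\in\mathcal A$ such that
$$\rho_{A_v}(\hat Q_{Kv},\hat Q)\ge\rho(\hat Q_{Kv},\hat Q)-\eta_1 .$$
Let $\mathcal C$ be the family of these sets. It has at most $(J+1)^d$ members.

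3. On the last batch, choose an $\eta_2$-center $\hat\theta\in\mathcal B$ for $\mathcal C$. If there is none, take $\hat\theta=\theta^1$.

4. Return an affine policy $\hat\psi$ and a floor $\hat z$ that maximize $z$ subject to $\hat Q(A(\psi,z,\hat\theta))\le\epsilon/4$.

Step 4 is a sampled MaxMin problem in which a fraction $\epsilon/4$ of the scenarios may be discarded. Its maximum is attained. Indeed, there are finitely many choices of retained scenarios. For each choice, the admissible prices that affine policies assign to them form a nonempty compact polytope, on which revenue is continuous.

### D.5. Analysis

**The good event.** Consider the event that the first $B$ batches are $\eta_1$-accurate for $\mathcal A$, the last batch is $\eta_2$-accurate for $\mathcal C$, and $\theta^*\in\mathcal B$.

The errors $\Delta^j=\theta^j-\theta^*$ are independent and symmetric. Hence $\mathbb P(\theta^*\notin\mathcal B)\le2d\,2^{-B}\le\beta/4$.

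Apply Lemma D.1 with $\beta'=\beta/(2B+2)$, noting that $\mathcal C$ is independent of the last batch. We have

$$B=O(\Lambda),\qquad K^2=O(\kappa^2d\Lambda^2\ln C_1),\qquad\ln N+\ln J=O(\Lambda\ln C_1).$$

The batch sizes required in cases (a) and (b) are therefore $O(d^2\Lambda^3\ln C_1/\epsilon)$ and $O(\kappa^2d^2\Lambda^3\ln^2C_1/\epsilon)$. Both are at most $N_0$ when $C_1$ is large. The good event thus has probability at least $1-3\beta/4$, and $N=O(\kappa^2d^2\Lambda^4/\epsilon)$.

We work on this event from now on. Step 3 then finds a center, since $\theta^*$ qualifies.

**The first batches.** By Lemma D.2(b), $\rho(Q_{\Delta^j},Q)\le8\eta_1$ for each $j$. Put $r=\Delta^1\oplus\dots\oplus\Delta^B$. Accuracy, (D.1) and the triangle inequality give

$$\rho(\hat Q,Q)\le9\eta_1,\qquad\rho(Q_r,Q)\le8B\eta_1,\qquad r_i\ge\omega_i/2 .\tag{D.2}$$

By (D.1) we also have $\rho(\hat Q_{Kv},Q_{Kv})\le9\eta_1$. Replacing $\hat Q$ by $Q$ in the inequality of Step 2 thus changes each side by at most $18\eta_1$. For every grid point $v$, it follows that

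$$\rho(Q_{Kv},Q)\le\rho_{A_v}(Q_{Kv},Q)+37\eta_1 .\tag{D.3}$$

**Rounding the error to the grid.** Let $\Delta=\hat\theta-\theta^*$. Both $\hat\theta$ and $\theta^*$ lie in $\mathcal B$, so some grid point $v$ has $\big||\Delta_i|-v_i\big|\le\omega_i/J$ for all $i$.

Centered Gaussians with standard deviations $a$ and $a'$ have affinity $(2aa'/(a^2+a'^2))^{1/2}$. They therefore satisfy $H^2\le2(a-a')^2/(a^2+a'^2)$. Take $a=\sigma(K\Delta\oplus r)_i$ and $a'=\sigma(Kv\oplus r)_i$. Then $|a-a'|\le\sigma K\omega_i/J$ and $a,a'\ge\sigma\omega_i/2$, so $H^2\le4K^2/J^2$. If $\omega_i=0$, the two laws coincide.

Summing over the coordinates gives

$$\rho(Q_{K\Delta\oplus r},Q_{Kv\oplus r})\le2K\sqrt d/J\le\eta_1 .$$

By (D.1) and (D.2), $\rho(Q_{u\oplus r},Q_u)\le8B\eta_1$ for every $u$. Hence

$$\rho(Q_{K\Delta},Q_{Kv})\le(16B+1)\eta_1 .\tag{D.4}$$

Now use (D.4), then (D.3), then (D.4) again, and finally Lemma D.2(a) for the last batch:

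$$\rho(Q_{K\Delta},Q)\le\rho_{A_v}(Q_{K\Delta},Q)+(32B+39)\eta_1\le2K\eta_2+(32B+39)\eta_1=0.04\sqrt\epsilon .\tag{D.5}$$

Together with (D.2), this gives

$$\rho(Q_{K\Delta},\hat Q)\le0.08\sqrt\epsilon .\tag{D.6}$$

**The floor is high enough.** Let $\psi$ be affine with $V(\psi,z)\le\epsilon/16$. By (D.5), $Q_{K\Delta}(A(\psi,z,\theta^*))\le0.29^2\epsilon$. Lemma D.3 and (D.6) then give

$$\sqrt{\hat Q(A(\psi,z,\hat\theta))}\le(0.29\sqrt2+0.08)\sqrt\epsilon<\tfrac12\sqrt\epsilon .$$

So $(\psi,z)$ is feasible in Step 4. Hence $\hat z\ge z_{\epsilon/16}(\mathrm{affine})$.

**The floor is met.** By Step 4 and (D.6), $Q_{K\Delta}(A(\hat\psi,\hat z,\hat\theta))\le0.58^2\epsilon$. Since $Q_{K\Delta}=Q_{-K\Delta}$, Lemma D.3 also applies from $\hat\theta$ to $\theta^*$. With (D.5), it gives

$$\sqrt{V(\hat\psi,\hat z)}\le(0.58\sqrt2+0.04)\sqrt\epsilon<\sqrt\epsilon .\qquad\square$$

## Appendix E: Proof of Proposition 2.

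Let $\xi=2+Z_1/4$, with $Z_1$ as in Appendix C, and let $\theta^*=(2-s)/P$ for $s\in\{-1,1\}$. On the band, revenue is positive and has derivative $s+Z_1/4-2\theta^*x$. This has the sign of $s$, because $1/4+6/P<1$. So $x=s$ is the unique hindsight optimum for every $\xi$.

The robust regret is therefore $0$ and the robust ratio is $1$. Any price other than $x=s$ causes a violation at these levels with probability one. A valid procedure must thus identify $s$ with probability at least $7/8$. The two laws of the history then have $H\ge\mathrm{TV}\ge3/4$.

Changing $s$ amounts to shifting $Z_1$ by at most $8/P$. By Lemma C.1, one season has $H^2\le16\pi^2/P^2$. Hence $16\pi^2N/P^2\ge9/16$, which gives $N\ge P^2/300$. $\square$
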